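# RANDOMIZATION OF DENSE PRESENCE–ABSENCE MATRICES: WHEN SUM-OF-SQUARES REDUCTION ALONE IS ASYMPTOTICALLY UNIFORM

Claude

*Autonomous unpublished manuscript*

*Abstract.* Sum-of-squares reduction starts from a randomly filled integer matrix with prescribed totals and stops at the first presence–absence matrix it meets. Its output is biased, so its inventors advised further swapping. We study large m × n matrices of comparable dimensions whose totals follow a continuous profile of cell probabilities strictly between 0 and 1. If each move involving an entry above 1 is accepted on the toss of a fair coin, the total variation distance of the output from the uniform distribution tends to zero for every such profile. The original algorithm has the same property under an explicit inequality. That inequality holds when no cell probability exceeds 2/3, and when the row totals or the column totals are asymptotically equal. With high probability the algorithm stops by itself within O(mn log mn) trials.

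## INTRODUCTION

A null model test compares an observed presence–absence matrix with matrices drawn uniformly from all those having the same row and column totals. The user needs a generator that is unbiased and a rule for stopping it. Miklós and Podani (2004) proposed two steps. Sum-of-squares reduction first turns a random integer matrix into a binary one, and trial swaps then remove the bias. In their experiments the second step made no visible difference to the mean number of checkerboard units, but they had no guarantee that would allow its omission.

Rigorous work on related methods falls into two groups. The first concerns reversible swap chains. Fu et al. (2026) proved the rapid mixing conjecture of Kannan et al. (1999), and their bound shows that O((mn)³) lazy trials suffice for all totals. Kortchemski et al. (2026) found the sharp mixing time for tables of fixed dimensions that summarize a swap chain on matchings.

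The second group starts from an integer matrix, or multigraph, and removes its multiple entries. McKay and Wormald (1990) and Arman et al. (2021) preserve exact uniformity by rejection. Closest to our subject, Zhao (2013) and Janson (2020) proved asymptotic uniformity without rejection. These results concern sparse cases, where multiple entries are rare. In a dense matrix, a positive fraction of all cells begin above 1. Theorems of the first group do not apply either, because the reduction is irreversible and its stopping time depends on the matrix.

We show that sum-of-squares reduction can perform both steps at once for dense matrices. The multiple entries act as a clock, and the ordinary swaps made while they disappear randomize the matrix. The conclusion is convergence in total variation, so it covers every test statistic simultaneously. Proofs are given in Appendices A–C.

## SWAPPING WITH MULTIPLE ENTRIES

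Each trial selects two rows and two columns uniformly. Suppose one diagonal of this *rectangle* has entries a, d ≥ 1 and the other has entries b, b′ with

a + d − b − b′ ≥ 2.

The *quasi-swap* subtracts 1 from a and d and adds 1 to b and b′. It preserves the totals and never increases the sum of squares. On a binary rectangle it is the ordinary swap of a checkerboard.

We call a cell with entry at least 2 a *defect*. In the algorithm SR(θ), where 0 < θ ≤ 1, a quasi-swap in a rectangle containing a defect is carried out with probability θ. Ordinary swaps are always carried out. The output is the first binary matrix reached. The algorithm of Miklós and Podani is SR(1).

By *random fill* we mean adding units one at a time, choosing the row and the column independently in proportion to their unfilled totals. This gives X a probability proportional to 1/∏X_ij!.

The bias is real for small matrices. With row and column totals (1,2,1), random fill gives each of the five binary matrices probability 1/6. The remaining 1/6 belongs to two matrices with a central 2. Their reduction leaves a central 1, and symmetry yields Table 1.

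TABLE 1. Output distribution for totals (1,2,1). Matrices are written row by row.

| 010/101/010 | 010/110/001 | 100/011/010 | 010/011/100 | 001/110/010 |
|---|---|---|---|---|
| 4/24 | 5/24 | 5/24 | 5/24 | 5/24 |

## RANDOMIZATION OF LARGE MATRICES

### *Totals and starting matrices*

A *profile* is a pair of continuous nondecreasing functions α, β on [0,1]. Its cell probabilities are

p(x,y) = e^{α(x)+β(y)} / (1 + e^{α(x)+β(y)}),  q = 1 − p.

Let δ > 0 be the minimum of p and q. Totals r_i, c_j with equal sums are *η-close* if, for all i and j,

|r_i/n − ∫p(i/m,y)dy| ≤ η,  |c_j/m − ∫p(x,j/n)dx| ≤ η.

Throughout, the profile is fixed, n → ∞, the ratio m/n stays between positive constants, and the totals are o(1)-close. We write Ω for the set of binary matrices with these totals and π for the uniform distribution on Ω. A *line* is a row or a column. Positive constants c and C may change between occurrences.

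A starting matrix with these totals is *admissible* if its entries are o(log n), the mean of e^{X_ij} along every line is at most C, and it has at least mn/C defects.

Random fill is admissible with probability tending to 1. Each line is a vector of independent binomial variables with bounded means, conditioned on its most likely sum. Their factorial tails and Hoeffding's inequality give the first two conditions. For the third, each cell is a defect with probability at least c. The number of defects is concentrated, since it changes by at most 4 under a transposition of the random pairing of row units with column units.

### *Two rates*

Under independent cell probabilities p, the two checkerboards on a rectangle are equally likely:

U = p(x,y)p(x′,y′)q(x,y′)q(x′,y) = q(x,y)q(x′,y′)p(x,y′)p(x′,y).  (1)

Put Δf = f(x,y) + f(x′,y′) − f(x,y′) − f(x′,y). Let λ be the largest number such that, for all square integrable f,

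¼ ∫U (Δf)² ≥ λ min_{a,b} ∫pq (f(x,y) − a(x) − b(y))².  (2)

This is the rate at which swaps erase small disturbances of the cell probabilities.

Let κ be the minimum over [0,1]² of

e(x,y) = ∬p(x′,y′)[q(x,y′)q(x′,y) + p(x,y′)q(x′,y)1{y′<y} + q(x,y′)p(x′,y)1{x′<x}] dx′dy′.  (3)

The three terms describe a 2 at (x,y) being removed, moved to a poorer column, or moved to a poorer row. For a constant profile, λ = pq and κ = pq².

### *Equidistribution of the output*

**Theorem 1.** *Under the standing assumptions, suppose θκ < 2λ. From random fill, or from any admissible start, the total variation distance between the output of SR(θ) and π tends to 0. With probability tending to 1, the algorithm uses O(mn log mn) trials.*

**Theorem 2.** *Every profile satisfies κ < 4λ. If p ≤ 2/3 everywhere, or if α or β is constant, then κ < 2λ.*

Thus SR(1/2) is asymptotically uniform for every profile, and SR(1) is asymptotically uniform in the listed cases.

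A heuristic explains the condition. Defects survive for a time of at least about log(mn)/(θκ). A disturbance of all mn cells becomes invisible once mn·e^{−2λt} is small.

The proof must also deal with the new bias created whenever a defect moves. We freeze the defects, and all cells they influence, for a bounded time. Outside the frozen cells, a measure of bias decays at a rate close to 2λ (Appendix B). Releasing the cells costs an amount proportional to the number of defects, and a suitable weight makes these costs summable. At the end, almost all remaining bias lies in a bounded set of cells, whose position is too uncertain for it to be detected (Appendix C).

## CONCLUDING REMARKS

For large dense matrices, sum-of-squares reduction with a fair coin supplies its own stopping rule. It needs no estimate of a mixing time and no knowledge of the profile. The theorems give no numerical error bound for a particular data set, and they exclude nearly empty and nearly full lines. We have not settled whether the coin can be omitted for every profile.

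## LITERATURE CITED

Ando, T. 1979. Concavity of certain maps on positive definite matrices and applications to Hadamard products. Linear Algebra and its Applications 26:203–241.

Arman, A., P. Gao, and N. Wormald. 2021. Fast uniform generation of random graphs with given degree sequences. Random Structures and Algorithms 59:291–314.

Bakry, D., and M. Émery. 1985. Diffusions hypercontractives. Lecture Notes in Mathematics 1123:177–206.

Barvinok, A. 2010. On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. Advances in Mathematics 224:316–339.

Caputo, P., P. Dai Pra, and G. Posta. 2009. Convex entropy decay via the Bochner–Bakry–Emery approach. Annales de l'Institut Henri Poincaré B 45:734–753.

Freedman, D. A. 1975. On tail probabilities for martingales. Annals of Probability 3:100–118.

Fu, W., Q. Qin, and G. Wang. 2026. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

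Holley, R. 1971. Free energy in a Markovian model of a lattice spin system. Communications in Mathematical Physics 23:87–99.

Isaev, M., and B. D. McKay. 2018. Complex martingales and asymptotic enumeration. Random Structures and Algorithms 52:617–661.

Janson, S. 2020. Random graphs with given vertex degrees and switchings. Random Structures and Algorithms 57:3–31.

Kannan, R., P. Tetali, and S. Vempala. 1999. Simple Markov-chain algorithms for generating bipartite graphs and tournaments. Random Structures and Algorithms 14:293–308.

Knabe, S. 1988. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. Journal of Statistical Physics 52:627–638.

Kortchemski, A., A. Bušić, and L. Massoulié. 2026. Macroscopic cutoff for a constrained switch chain. arXiv:2612.19353.

McKay, B. D., and N. C. Wormald. 1990. Uniform generation of random regular graphs of moderate degree. Journal of Algorithms 11:52–67.

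Miklós, I., and J. Podani. 2004. Randomization of presence–absence matrices: comments and new algorithms. Ecology 85:86–92.

Ryser, H. J. 1957. Combinatorial properties of matrices of zeros and ones. Canadian Journal of Mathematics 9:371–377.

Zhao, J. Y. 2013. Expand and contract: sampling graphs with given degrees and other combinatorial families. arXiv:1308.6627.

## APPENDIX A

### *Proof of Theorem 2*

**An averaging inequality.** Let J(s,s′) be symmetric with J(s,s′) ≥ v(s)μ(s′), where v, μ > 0 and ∫μ = γ. Put μ̄ = μ/γ. For antisymmetric F, put G(s) = ∫F(s,s′)μ̄(s′)ds′. Then

½ ∬J F² ≥ γ ∫v G².  (A1)

Indeed, for any set S,

∫_S G²μ̄ = ½ ∬F(s,s′)[(G1_S)(s) − (G1_S)(s′)] μ̄(s)μ̄(s′).

By Cauchy–Schwarz, ∫_S G²μ̄ is therefore at most half the integral of F²μ̄(s)μ̄(s′) over pairs with s ∈ S or s′ ∈ S. Take S = {v/μ̄ > t} and integrate over t. Since J ≥ γ max{v(s)μ̄(s′), v(s′)μ̄(s)}, this gives (A1).

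**Reduction to one row.** Define

γ(x) = ∬p(x′,y′)q(x,y′) min_y [q(x′,y)/q(x,y)] dx′dy′.

We claim that

λ ≥ ½ min_x γ(x).  (A2)

By step function approximation, we may let the row variable take k equally likely values. Write X = e^α, Y = e^β, u = √(pq), and V_w(h) = min_a ∫w(h − a)²dx. The left side of (2) equals

½ ∬ (∫u(x′,y)u(x′,y′)dx′) V_{u(·,y)u(·,y′)}(f(·,y) − f(·,y′)) dy dy′.  (A3)

The form V_w is defined on functions modulo constants. Its dual form is ∫d²/w on functions d of mean zero. For the weight in (A3),

1/w = (1/X + Y + Y′ + YY′X)/√(YY′).

Diagonalize two of these terms simultaneously. That is, choose coordinates d_1, …, d_{k−1} in which

∫Xd² = Σξ_b d_b²,  ∫d²/X = Σd_b²/ξ_b.

Each ξ_b lies between the extreme values of X, so ξ_b = e^{α(x_b)} for some x_b ∈ [0,1].

Let N be the matrix of the form ∫d² in these coordinates. Cauchy–Schwarz gives (∫dd′)² ≤ ∫Xd² · ∫d′²/X, so ξ^{−1/2}Nξ^{1/2} has norm at most 1. This matrix is similar to N. Hence 0 ≤ ∫d² ≤ Σd_b². (This is the extremal property of the matrix geometric mean; see Ando 1979.)

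Use also t + 1/t ≥ ½(t + 2 + 1/t), and pass to dual coordinates h_b. We obtain

V_{u(·,y)u(·,y′)}(h) ≥ Σ_b u(x_b,y)u(x_b,y′)h_b²,

V_{u(·,y)²}(h) ≤ 2Σ_b u(x_b,y)²h_b².

By the first inequality, (A3) is at least Σ_b ½∬J_b(y,y′)(f_b(y) − f_b(y′))². Here J_b = ∫U dx′, evaluated at x = x_b. Now

U = pq(x,y) · [q(x′,y)/q(x,y)] · p(x′,y′)q(x,y′).  (A4)

So (A1) bounds the b-th term below by γ(x_b) min_a ∫u(x_b,y)²(f_b(y) − a)²dy. The second inequality then gives (A2).

**Comparison with κ.** Fix x, and put t(y) = e^{α(x)+β(y)}. Let y₀ be the largest y with t(y) ≤ 1, or 0 if there is none. Divide the bracket in (3), taken at (x,y₀), by q(x,y′).

For x′ < x the result is 1 + t(y′)q(x′,y₀)1{y′<y₀}, which is less than 2. The minimum in the definition of γ(x) is at least 1.

For x′ ≥ x put ρ = e^{α(x′)−α(x)} ≥ 1. The result is at most (1 + t(y₀))/(1 + ρt(y₀)). The minimum in γ(x) is (1 + t(1))/(1 + ρt(1)), which is at least 1/ρ. If y₀ = 1, the two fractions agree. Otherwise t(y₀) ≥ 1, and the first is at most 2/(1 + ρ) < 2/ρ.

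Therefore κ < 2γ(x) for every x, and (A2) gives κ < 4λ.

**The special cases.** For each pair x, x′, center f(x,·) − f(x′,·) with respect to the weight u(x,·)u(x′,·). Call the result F(x,x′,y). The left side of (2) equals ½∫(∫U dy′)F².

Apply (A1) for each y, using (A4) and

μ(x′) = min_{x,y} [q(x′,y)/q(x,y)] ∫p(x′,y′)q(x,y′)dy′.

Since μ does not depend on y, the function G has the form f − a(x) − b(y). Thus λ ≥ ∫μ.

If α is constant, then ∫μ = e(1,0) ≥ κ. The case of constant β is symmetric.

In general, considering x ≥ x′ and x ≤ x′ separately gives μ ≥ min(μ₁,μ₂), where

μ₁(x′) = ∫p(x′,y′)q(1,y′)dy′,  μ₂(x′) = q(x′,1)∫p(x′,y′)dy′.

If p ≤ 2/3, then 1/3 < μ₁/μ₂ < 3, so μ > (μ₁ + μ₂)/4. The integrals of μ₁ and μ₂ are e(1,0) and e(0,1). Hence λ > κ/2. ∎

## APPENDIX B

### *Preliminaries*

We use continuous time: each rectangle *rings*, and is then examined, at rate 1/(mn). This does not affect the output. A given cell is touched at rate less than 1. For a rectangle σ, let σX be the result of the ordinary swap if σ is a checkerboard in X, and X otherwise. We write σ ⊥ τ if σ and τ share at most one line.

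An event is *negligible* if its probability is O(n^{−A}) for every A. We use the following consequence of Freedman's (1975) inequality. A process with jumps of size n^{o(1)} at rate O(n) stays within o(n) of its integrated drift for time log²n, apart from a negligible event.

Put p_ij = p(i/m,j/n). A matrix is *ε-spread* if the sum of 1{X_ij=1} − p_ij over every submatrix has absolute value at most εmn. A line is *ε-even* if all partial sums of these quantities along it have absolute value at most εn. The *excess* of a set of cells is the sum of (X_ij − 1)₊ over it.

**Lemma 1.** *Run the trial swap or SR(θ). Suppose that, during an interval whose length tends to infinity, the matrix is o(1)-spread and every line has excess o(n). Then all lines are o(1)-even at the end, apart from a negligible event.*

*Proof.* Consider a row at position x. Cut the columns into T consecutive equal groups at positions y_J, and let ρ_J be the row's fraction of 1's in group J. Put S(J,L) = ∫q(x′,y_J)p(x′,y_L)dx′. Since the matrix is spread, over bounded times ρ follows

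ρ_J′ = T^{−1} Σ_L [ρ_L(1−ρ_J)S(L,J) − ρ_J(1−ρ_L)S(J,L)],

with drift errors that vanish as n → ∞ and then T → ∞.

By (1), every bracket vanishes at ρ_J = p(x,y_J). This vector has the correct mean, up to the same errors. Each bracket increases with ρ_L and decreases with ρ_J at rate at least δ². Summing over the groups with ρ_J > p(x,y_J) shows that the mean of (ρ_J − p(x,y_J))₊ decays at rate at least δ², up to these errors. ∎

Put H = −∬(p log p + q log q). At position (x,y) define

a = ∬q(x′,y′)p(x,y′)p(x′,y),  b = ∬p(x′,y′)q(x,y′)q(x′,y).

By (1), qa = pb. Testing (2) on the indicator of a small square shows that λ ≤ a + b ≤ 1.

**Lemma 2.**

*(a) log|Ω| = mn(H + o(1)). For large n, at most e^{mn(H−ε²)} members of Ω are not ε-spread. Both upper bounds remain true if o(n) lines have arbitrary totals.*

*(b) Under π, any bounded number of entries are asymptotically independent with means p_ij, uniformly in their positions.*

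*(c) Let R be a bounded set of cells. For large n, two members of Ω that agree on R are connected by swaps avoiding R. If R is a rectangle σ, swaps τ ⊥ σ suffice.*

Sharper versions of (b) are known (Isaev and McKay 2018).

*Proof.* (a) With independent entries of means p_ij, every member of Ω has probability e^{−mn(H+o(1))}. Hoeffding's inequality, summed over the 2^{m+n} submatrices, gives the upper bounds.

Barvinok (2010, Theorem 1.1 and Lemma 1.3) proved that log|Ω| is at least the summed binary entropy of any matrix with entries in (0,1) and the required totals, minus O((m+n) log mn). Apply this to (p_ij) corrected by row and column constants of size o(1).

(b) Apply (a) and Lemma 1 to the stationary trial swap. With probability 1 − o(1), a given cell lies in (b + o(1))mn checkerboards if its entry is 1, and in (a + o(1))mn if it is 0. Count in both directions the swaps that flip this cell and avoid the other specified cells. The conditional odds of a 1 tend to a/b = p/q.

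(c) Ryser (1957) proved that swaps connect all binary matrices with given totals. Let I × J be the smallest product set containing R. The submatrix outside its lines has o(1)-close totals. By (a) and (b), it can be rearranged to be spread, or to show any prescribed values in two cells.

The first possibility lets us flip any cell of I × J by a swap that uses no other cell of I × J. The second lets us exchange a 0 and a 1 within one of its lines, outside I × J, by a swap that uses no other of its lines. We can thus match first I × J, then its lines, and then the rest. ∎

A *block* is a set of k rows and k columns. The *fibre* of X consists of the members of Ω that agree with X outside the block. By Hoeffding's inequality, a random block has η-close totals with probability near 1 when k is large. This holds for every X ∈ Ω, even if the block must contain a given rectangle.

### *Trial swaps with frozen cells*

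A *frozen process* on Ω has deterministic increasing sets R_t ⊂ R, where R contains o(n) cells of every line. Rectangles disjoint from R_t are *free* and ring as usual. The others are silent, except for finitely many prescribed rings of rectangles inside R. The initial distribution is arbitrary, and ν_t denotes the distribution at time t.

Call X *(ζ,ε)-regular* for ν if, through every line, at most a fraction ε of the rectangles τ have ν(τX) ≤ (1−ζ)ν(X).

**Lemma 3.** *For all ζ, ε > 0 there is t₀ such that, for t ≥ t₀, the matrix X_t is ε-spread apart from a negligible event, and is (ζ,ε)-regular for ν_t with probability 1 − O(n^{−10}). When R is empty, the first assertion allows o(n) lines with arbitrary totals.*

*Proof. Step 1: entropy.* This step follows the idea of Holley (1971). For a distribution μ, let E(μ) be the average of Σ_X|μ(X) − μ(σX)| over rectangles σ avoiding R.

The oscillation of μ on a fibre is at most the sum of its differences along the swaps in that fibre. Hence, for fixed k and small E(μ), the following holds with probability near 1, for X drawn from μ and a random block:

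μ is constant on the fibre of X up to a factor near 1.  (B1)

Partition all but o(mn) cells randomly into blocks. The entropy of μ is at least the sum of the conditional entropies of the blocks given their complements. By (B1) and Lemma 2(a), it exceeds mn(H − ε₁) if k is large and E(μ) is small enough.

Take μ = ν_t²/Σν_t². Prescribed rings preserve Σν_t², and between them

(d/dt) log Σν_t² = −(mn)^{−1} Σ_{σ free} Σ_X (√μ(X) − √μ(σX))².

The logarithm lies in [−mn, 0], so E(μ) ≤ C/√t₁ at some time before t₁. Moreover, −log Σν_t² = 2 log Σ√μ is at least the entropy of μ. Thus for any ε₁ > 0,

Σν_t² ≤ e^{−mn(H−ε₁)} for t ≥ t₁(ε₁).  (B2)

Cauchy–Schwarz and Lemma 2(a) give the first assertion. Checking times spaced 1/n apart extends it to whole intervals.

*Step 2: properties of the path.* In a sufficiently spread matrix, every cell outside R lies in at least cmn checkerboards avoiding R. After another unit of time, apart from a negligible event, the following hold on any bounded interval, with c depending only on the profile and the ratio m/n.

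(i) Any two columns show the pattern 01, outside R, in at least cm rows.

(ii) For each row and each given unit interval, at least cn cells of the row turn from 0 to 1 in the earlier half, by a swap avoiding R, and then stay 1 to the end.

For (i), the pattern 10 feeds 00 and 11 at rates bounded below, these feed 01, and each pattern is left at rate at most 2. For (ii), such cells arise at rate at least cn during the earlier half, and each is lost at rate at most 1.

*Step 3: conditioning on irregularity.* Fix a row i. Let A be the event that X_t violates regularity at this row, and suppose P(A) ≥ n^{−11}. We derive a contradiction; columns are symmetric. Negligible events remain negligible given A.

Put h_s(Y) = P(A | X_s = Y), and write E_A for expectation given A. Define

ρ_σ = ν_s(σX_s)/ν_s(X_s),  ρ′_σ = h_s(σX_s)/h_s(X_s).

The forward and backward equations give

(d/ds) E_A log(h_s/ν_s)(X_s) = (mn)^{−1} Σ_{σ free} E_A[ℓ(ρ_σ) + ℓ(ρ′_σ)],

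where ℓ(ρ) = ρ log ρ − ρ + 1.

By Jensen's inequality, E_A log h_s lies between log P(A) and 0. Likewise E_A log ν_s lies between log(P(A)/|Ω|) and log(Σν_s²/P(A)). By (B2), the integral of the displayed derivative from t₁ to t is at most 2ε₁mn.

Fix L, and let t ≥ t₁ + L + 2. At some time v ∈ [t−L−1, t−L], the averages of E_A|ρ_σ − 1| and E_A|ρ′_σ − 1| are small if ε₁ is small. The conditional distribution of X_v is proportional to h_vν_v, so it satisfies (B1). The bound on ρ_σ therefore applies throughout most fibres. We conclude that, given A, with probability near 1:

for nearly all blocks, ν_v is nearly constant on the fibre of X_v.  (B3)

For fixed k, the accuracy in (B3) can be made arbitrarily good by choosing ε₁ small.

*Step 4: a backward coupling.* Given the rings, the evolution is a bijection. So ν_t(X) = Eν_v(Z), where Z results from applying the rings of (v,t] to X in reverse order.

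Choose a random rectangle τ through row i, and let Z′ be a coupled backward process started from τX. Summing over the matrices in A gives

E_A(1 − ν_t(τX_t)/ν_t(X_t))₊ ≤ E_A(1 − ν_v(Z′)/ν_v(X_v))₊.  (B4)

Here Z retraces the forward path. The left side is at least ζε.

We use the same rings for Z and Z′, with one modification. Suppose their i-th rows differ in exactly two cells: Z has the 1 in column j and Z′ has it in column l. For each column h in which both have 0, list the checkerboards of Z on (i,j),(i,h) and those of Z′ on (i,l),(i,h), omitting any that meet R. Choose a uniformly random maximum matching between the lists, afresh for each ring. Let Z′ interchange matched rectangles.

This permutes the free rectangles, so Z′ has the correct distribution. When a matched checkerboard of Z rings, the two i-th rows become equal. We call this a *merger*. The second row i′ used by Z′ is then uniform within its list.

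*Step 5: where the two matrices differ.* The *cone* of a set of cells is grown from time t back to v, by adding each ringing rectangle that meets the current set. For this definition only, silent rectangles also receive clocks.

The *hull* of (τ,i′) is the union of two cones: that of τ, and that of the cells of row i′ lying in the columns of the first cone. Call the hull *good* if:

- it avoids R, and uses at most k columns and at most k rows other than i;
- no ring through row i meets an already reached cell outside row i;
- ν_v is nearly constant on the fibre of X_v, for the block obtained by completing these lines at random, excluding row i.

On a good hull, Z and Z′ differ only inside the hull. A shared ring through row i sees identical second rows, so it cannot increase the number of differences in row i. If the i-th rows become equal, Z′ therefore ends in the fibre of X_v, and the integrand on the right of (B4) is small.

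Take τ and i′ uniformly at random. The size of the hull is bounded in probability, by comparison with a branching process. Its distribution is invariant under permutations of the columns and of the rows other than i, and it is independent of X_v. The second condition fails with probability o(1). Thus, given an X_v satisfying (B3), the hull is bad with probability at most ε₂. Here ε₂ is arbitrarily small for k large and ε₁ small.

To use this given A, explore N = ⌈log²n⌉ independently chosen hulls in the same clocks, stopping each when it becomes too large. Each exploration agrees with one in fresh clocks unless it meets a previously used column, which has probability o(1). All N are therefore bad with probability at most (2ε₂)^N. By Markov's inequality for the N-th moment, the proportion of bad hulls exceeds 4ε₂ only on a negligible event.

By (i), the row i′ used at a merger is uniform on at least cm/2 rows, provided the cone of τ is small and avoids R. So the hull actually needed is bad with probability at most Cε₂ + o(1), also given A.

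*Step 6: the rows merge.* Condition on a forward path satisfying (i) and (ii). The rings that did not change this path are still Poisson.

Consider one unit of backward time. With probability at least c, exactly one such ring meets the two differing cells of row i, this ring occurs in the first half, and it moves the difference from j to one of the cells in (ii). Indeed, the total rate of rings meeting these two cells is at most 2. By (i) and (ii), the desired rings have rate bounded below.

The path later moves the 1 out of this cell. That move either equalizes the rows directly, or is matched with probability at least c by (i).

So in each unit of time, with conditional probability at least c₁ > 0, the rows become equal or the cone of τ violates one of the first two conditions of goodness. The constant c₁ does not depend on k or L.

Choose L large, then ε₂ small, k large, and ε₁ small. The right side of (B4) is then below ζε, a contradiction. A union bound over lines completes the proof. ∎

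### *A measure of bias*

Fix a small ε > 0 and an even integer M ≥ 1 + 1/δ. Define

χ(z) = z² + ε^{2−M}z^M,  ψ(s,s′) = (s + s′) χ((s − s′)/(s + s′)),

with ψ(0,0) = 0. This function is convex and homogeneous, hence subadditive. It is comparable to (√s − √s′)². Put

Φ_σ(ν) = Σ_X ψ(ν(X), ν(σX)),  Φ^R(ν) = (mn)^{−1} Σ_{σ∩R=∅} Φ_σ(ν).

We omit R when it is empty. This is a form of Fisher information. We differentiate it as in Bakry and Émery (1985) and Caputo et al. (2009), and average over small blocks as in Knabe (1988).

The high power in χ ensures that, for p, q ≥ δ with p + q = 1 and nonnegative arguments,

u (d/du) ψ(1+qu, 1−pu) ≥ (2 − ε) ψ(1+qu, 1−pu).  (B5)

To see this, let S ≤ 1/δ be the sum of the arguments. The term u^N/S^{N−1} has logarithmic derivative 1 + 2(N−1)/S with respect to log|u|. This is at least 2 − |z| for N = 2, and at least 3 for N = M. If |z| > ε, the second term of χ exceeds the first, and (B5) follows.

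Let z_σ(X) = (ν(X) − ν(σX))/(ν(X) + ν(σX)). The derivative of ψ in its first argument is h(z) = χ(z) + (1−z)χ′(z), and |h(z)| ≤ C|z|. Define

A(σ,τ) = −2Σ_X h(z_σ(X)) (ν(τX) − ν(X)).

Free rings change Φ^R at the rate −(mn)^{−2}ΣA(σ,τ), summed over free pairs. Separating the cases ν(τX) ≤ 2ν(X) and ν(τX) > 2ν(X) gives

|A(σ,τ)| ≤ C(Φ_σ + Φ_τ).  (B6)

If σ and τ have no common cell, they commute. Then A(σ,τ) is a sum of gaps between ψ and its tangent planes. Since χ″ ≥ 2,

A(σ,τ) ≥ Σ_X (ν(τX) + ν(στX)) (z_σ(τX) − z_σ(X))² ≥ 0.  (B7)

Now let F be the set of all binary k × k matrices with given totals. For a measure on F, let Φ̄ be the average of Φ_σ. Let Ā be the average of A over ordered pairs with exactly one common cell, and let A_⊥ be its sum over pairs σ ⊥ τ.

**Lemma 4.** *There are k₀ and η such that, for each k ≥ k₀, some C_k and ζ > 0 have the following property. If the totals of F are η-close and ν is positive on F, then*

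4Ā + C_k A_⊥ ≥ (2λ − 2ε)Φ̄,  (B8)

*unless there are X and σ ⊥ τ such that both ν(X) − ν(σX) and ν(X) − ν(τX) are at least ζ max ν.*

*Proof.* Here o(1) refers to k → ∞ and η → 0. For each k there are finitely many sets F, so fix one.

Suppose ν_N is a counterexample with C_k = N, ζ = 1/N and maximum 1. Pass to a subsequence along which ν_N and all the ratios z_σ(X) converge, and call the limit ν. Failure of (B8) implies A_⊥ → 0. By (B7), in the limit,

z_σ(X) = z_σ(τX) whenever σ ⊥ τ and ν(τX) > 0.  (B9)

*Case 1: ν is not constant.* Suppose ν(X) > ν(σX). Since the exception in the lemma does not occur, ν(τX) ≥ ν(X) for every τ ⊥ σ. By (B9), σ also strictly lowers ν at τX. Repeating the argument from τX gives ν(τX) = ν(X). By Lemma 2(c), ν is constant on the matrices agreeing with X on σ, and σ strictly lowers it on all of them.

Fix one such rectangle σ₀. No rectangle disjoint from it can change ν. Otherwise, by Lemma 2(b), some matrix would show both relevant patterns, contradicting the constancy just proved. By Lemma 2(c), ν depends only on the four entries of σ₀.

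For e ∈ σ₀, apply ψ to the two values of ν obtained by setting entry e to 1 and to 0. Let Ψ_e be the mean of the result when the other three entries are independent with means p. Put Ψ = ΣΨ_e > 0, and λ_e = a + b at e. Lemma 2(b) gives

Σ_σ Φ_σ = (2 + o(1)) k²|F| Σ_e p_e q_e λ_e Ψ_e.  (B10)

Now sum A(σ,τ) over pairs with one common cell. Terms with τ disjoint from σ₀ vanish. All terms are O(|F|Ψ) by (B6). Apart from O(k³) pairs, τ meets σ₀ in a single cell e, and one of two things happens.

First, σ may be disjoint from σ₀. Then z_σ(X) = 0 when ν(X) > 0. When ν(X) = 0 < ν(τX), (B9) still gives z_σ(X) = 0, provided X has a checkerboard τ′ ⊥ σ meeting σ₀ only in e. By Lemma 2(b), this holds for all but o(|F|) matrices. These pairs contribute o(k⁴|F|Ψ).

Second, σ may also meet σ₀ exactly in e. By Lemma 2(b), these pairs contribute

2k⁴|F| Σ_e p_e q_e λ_e (−Ψ_e′) + o(k⁴|F|Ψ).

Here Ψ_e′ is the derivative of Ψ_e when the two values ν₁, ν₀ evolve by ν₁′ = b(ν₀ − ν₁) and ν₀′ = a(ν₁ − ν₀). Their difference decays at rate λ_e, while p_eν₁ + q_eν₀ is fixed. So (B5) gives −Ψ_e′ ≥ (2 − ε)λΨ_e.

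Comparison with (B10) yields 4Ā ≥ ((2 − ε)λ − o(1))Φ̄. This contradicts the failure of (B8).

*Case 2: ν is constant.* Write ν_N as a multiple of 1 + s_N g_N, where s_N → 0 and g_N has mean zero and norm one. Take a limit g. With ∇_σg = g∘σ − g, the quantities Φ_σ and A(σ,τ), divided by s_N², tend to ½‖∇_σg‖² and 2⟨∇_σg,∇_τg⟩.

For σ ⊥ τ the latter equals ½‖∇_σ∇_τg‖², which must vanish. By Lemma 2(c), the increment of g under an oriented swap does not depend on the matrix.

Every 2 × 3 and 3 × 2 pattern occurs, and three swaps within such a pattern can form a closed path. The increments are therefore additive in pairs of rows and in pairs of columns. Hence they have the form Δf, and g = Σf_ij X_ij plus a constant.

Evaluate this linear function under independent entries with means p_ij. Subtract row and column constants from f to minimize its variance. Let 𝓛 be the swap generator, which is reversible for this measure, and put 𝓔 = −⟨g,𝓛g⟩. By Cauchy–Schwarz and (2),

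‖𝓛g‖² ≥ 𝓔²/Var g ≥ (λ − o(1))𝓔.

Disjoint pairs contribute zero to ‖𝓛g‖², and pairs with two or more common cells contribute O(𝓔/k). Lemma 2(b) transfers the remaining terms to F. Thus 4Ā ≥ (2λ − o(1))Φ̄ in the rescaled limit, again a contradiction. ∎

**Lemma 5.**

*(a) In a frozen process, let the weight 0 < w ≤ 1 depend only on the entries in R_t. Free rings change Φ = Φ^{R_t}(wν_t) at a rate at most CΦ. After a constant time t₀, this rate is at most −(2λ − 3ε)Φ + O(n^{−8}).*

*(b) Let R be bounded and n large. If μ is a measure of mass |μ| on {X ∈ Ω: X_R = z}, then*

‖μ − |μ|π(· | X_R = z)‖₁² ≤ C|μ|Φ^R(μ),

*where C does not depend on the bound on |R|.*

*Proof.* (a) The measure is positive or identically zero on each communicating class, and we ignore the latter classes. The first bound follows from (B6) and (B7). For the second, pairs with two or more common cells contribute O(Φ/n).

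Choose a random block, and sum (B8) over its fibres. A pair with one common cell lies in the block with probability of order n^{−6}. A pair σ ⊥ τ does so with probability O(n^{−7}). So for large n, the nonnegative terms (B7) of the full derivative cover the term C_kA_⊥.

There are two kinds of exceptions. First, the block may meet R, or its totals may not be η-close. Given X and a free σ in the block, this has arbitrarily small probability for k large and n → ∞. The constant in (B6) does not depend on k, so the loss is at most εΦ/3.

Second, a fibre may contain X, σ, τ as in the exception of Lemma 4. Its loss is then at most C′_k wψ(ν_t(X),ν_t(σX)), and ν_t(τX) ≤ (1−ζ)ν_t(X). If X is (ζ,ε′)-regular, a random block containing σ contains such a τ with probability at most C′_kε′. For ε′ small, the loss is at most εΦ/3. Irregular matrices contribute at most Cmn times their probability, which is O(n^{−8}) by Lemma 3.

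(b) Apply the same estimate to 1 + sg on this set, and let s → 0. Exceptions of the second kind do not occur. We get ‖𝓛g‖² ≥ (λ − 3ε/2)⟨g,−𝓛g⟩ for the generator of the free swaps. By Lemma 2(c), its spectral gap is at least λ − 3ε/2. Apply the resulting Poincaré inequality to the square root of the density of μ, and use Cauchy–Schwarz. ∎

## APPENDIX C

### *Proof of Theorem 1*

Fix an admissible start. Let 𝓛 be the generator of SR(θ), continued by trial swaps after it reaches a binary matrix. Let D be the number of defects, K the total excess, and Q = ΣX_ij(X_ij − 1)/2. Then D ≤ K ≤ Q, and Q never increases. We consider times up to log²n.

**Step 1: large entries.** Since ΣX_ij² ≤ Cmn, at least cmn cells are nonzero at all times. An entry x can increase only if a cell in the same line of the ringing rectangle has entry at least x/2. So it increases at rate at most C/x. For large x, it decreases at rate at least c.

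Thus 𝓛e^{ΛX_ij} ≤ C_Λ for every Λ. Apart from a negligible event, all entries remain o(log n).

Fix a large M₁, and put W = Σe^{X_ij}1{X_ij ≥ M₁}. Then

𝓛W ≤ −cW + CK.  (C1)

The same holds for the sums W_i and K_i over a single line. Hence W_i ≤ Cn throughout, apart from a negligible event.

**Step 2: defects become rare.** Suppose Q ≥ ζmn. By Step 1, D ≥ c(ζ)mn, and the entries along each line have bounded fourth moments. For large k, with probability at least 1/2, a random block therefore contains a defect and has totals close enough to be realized by a binary matrix (Lemma 2(a)).

The difference between the block and this binary matrix decomposes into alternating cycles. One of them has cells (i_r,j_r) with positive entries and cells (i_r,j_{r+1}) with entry zero. Here 1 ≤ r ≤ ℓ, j_{ℓ+1} = j₁, and (i₁,j₁) is a defect. So for some ℓ ≤ k, the matrix contains at least c(mn)^ℓ such cycles.

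Let the rectangles on rows i₁,i_r and columns j_r,j_{r+1} ring in the order r = 2, …, ℓ, with all moves accepted. Until Q strictly decreases, each ring leaves (i₁,j_{r+1}) equal to zero. The last ring then lowers Q.

With probability at least c(mn)^{1−ℓ}, these rings occur in one unit of time and no other ring touches their cells. A given ring belongs to a bounded number of such events. So Q decreases in expectation by at least c(ζ)mn per unit time.

Consequently Q = o(mn), with probability 1 − o(1), at time t_a = log log n. We condition on the matrix at this time. Cells never touched show that, with probability 1 − o(1), D ≥ mn/log³n up to time 2t_a.

**Step 3: typical matrices.** Starting at any time, let R₀ be the set of defects. Whenever a ringing rectangle meets R_t, add its cells to R_t. Let Z_t be the trial swap with the same rings, started from the matrix with all defects replaced by 1. Then

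X_t = Z_t outside R_t.  (C2)

The drift of |R_t| is at most 3|R_t|. So after time t_a, we have |R_t| = o(mn) over any bounded period. Lemma 3 applied to Z shows that, from time 4t_a/3 on, X is o(1)-spread apart from a negligible event.

In a spread matrix, every defect lies in at least cmn rectangles with opposite entry 1 and adjacent entries 0. Hence 𝓛Q ≤ −cK. By (C1), for a small constant ε₀, the function V = Q + ε₀W satisfies

𝓛V ≤ −cV.  (C3)

The algorithm therefore stops by time C log n with probability 1 − o(1). This proves the bound on the number of trials.

Now let Q_i be the part of Q in row i. It can increase only when the rectangle has a defect in its other row, and then by at most the sum of the two entries in row i. So for any M₂ ≥ M₁,

𝓛Q_i ≤ −cK_i + (M₂ + 1)D/m + Σ_j X_ij 1{X_ij > M₂}.

For M₂ large, the last sum is an arbitrarily small multiple of W_i. Thus V_i = Q_i + ε₀W_i satisfies 𝓛V_i ≤ −cV_i + CD/m. Columns behave likewise, so every line has excess o(n) from time 5t_a/3 on.

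Call a matrix *typical* if it is o(1)-spread and all its lines are o(1)-even with excess o(n). By Lemma 1, the matrix is typical from time 2t_a on, apart from a negligible event.

**Step 4: the defects as a clock.** Choose ε so small that

(1 + ε)θ(κ + 2ε) + ε < 2λ − 4ε.

Choose x₀, y₀ < 1 with e(x₀,y₀) ≤ κ + ε. Give a defect at (x,y) the value G^{1{x≥x₀}+1{y≥y₀}}, where G is a large constant. Let D̃ be the sum of these values over all defects.

In a typical matrix, rectangles containing two defects ring at total rate o(D). In a rectangle with a single defect, an entry of 3 or more cannot lower D̃. An entry 2 is removed or moved at θ times the rates appearing in (3), up to o(1).

Inside the quadrant x ≥ x₀, y ≥ y₀, the rate at which a 2 is removed or leaves is at most θe(x₀,y₀) + o(1). Indeed, the relevant factor in the integrand is one of

q(x,y′)q(x′,y),  q(x,y′),  q(x′,y),  1 − p(x,y′)p(x′,y),

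and each is nonincreasing in x and y.

Outside the quadrant, a 2 multiplies its value by G at a rate bounded below. For large G, this outweighs its losses. Hence 𝓛D̃ ≥ −θ(κ + 2ε)D̃.

Put w = (D̃ + D₁)^{−1−ε}. The jumps of D̃ are bounded and occur at rate at most D. So for a large constant D₁, we have 𝓛w ≤ Cw always, and

𝓛w ≤ (2λ − 4ε)w at typical matrices.  (C4)

Ordinary swaps do not change w.

**Step 5: the last defects.** Call a time *late* if D ≤ n^{δ²/10}. We claim:

(i) With probability 1 − o(1), no entry exceeds 2 at any late time.

(ii) Uniformly in the cell e, the probability that e is a defect at some late time is o(1).

Start when D first falls to n^{1/4} or below. From then on, D ≤ Q ≤ n^{1/4+o(1)}. With probability 1 − o(1), no rectangle containing two defects rings, and none containing e and another defect rings. In this event no entry of 2 or more increases.

Put p̄ = ∬p. Each entry of 3 or more decreases at rate at least θ(p̄ − o(1)). Since entries are o(log n), all such entries are gone, with probability 1 − o(1), after a further time

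(1/4 + δ²/100)(log n)/(θp̄).

By then e is also no longer a defect, with probability 1 − o(1), and it does not become one again.

Removing a 2 requires a 1 in a column where the defect's row is zero. The other columns contain at least (δ² − o(1))mn ones. So D decreases at rate at most θp̄(1 − δ²/2)D. The maximal inequality for 1/D, discounted at this rate plus o(1), shows that D stays above n^{δ²/10} throughout the stated time, with probability 1 − o(1). This proves both claims.

**Step 6: one window of time.** Let μ be a part of the distribution at some time after 2t_a. Split μ according to the positions and entries of the defects. The quantity Φ(wμ) is the sum of its values on the pieces. Pieces in which some line does not have excess o(n) have negligible total mass and are dropped.

For each remaining piece, define R_t and Z_t as in Step 3. The *record* consists of the times, rectangles and acceptance coins of all rings that meet the current set R_t. It does not depend on the binary entries.

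The number N_i of cells of R_t in a line has drift at most N_i + C|R_t|/n. So over a bounded time it is o(n), apart from a negligible event. Given the record, Z_t is therefore a frozen process.

The entries of X_t on R_t are determined by the record and the entries of Z_t on R_t. Indeed, undoing the recorded swaps recovers the value of each cell when it joined R_t, and the quasi-swaps can then be replayed.

Let Ψ(t) be Φ^{R_t} of the conditional measure of Z_t weighted by w(X_t), averaged over records and summed over pieces. Then Ψ(0) ≤ Φ(wμ).

Free rings are covered by Lemma 5(a). Consider a recorded ring τ. If τ meets a free σ, the terms belonging to σ disappear. Otherwise τ commutes with σ, and these terms change only through their weight. Rings that both meet σ and contain a defect contribute O(w/n) to 𝓛w. By (C4),

Ψ′ ≤ CΨ always, and Ψ′ ≤ −(ε/2)Ψ + O(n^{−8}) after time t₀.

Consequently, over any bounded period,

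Ψ(t) ≤ Ce^{−εt/2}Φ(wμ) + O(n^{−7}).  (C5)

Fix s such that Ce^{−εs/2} ≤ 1/2. At time s, forget the record, and call the resulting measure μ′. By subadditivity, forgetting cannot increase the terms already counted. The swaps meeting R_s add at most CE[|R_s|w(X_s)]. The drift of |R_t|w is at most C|R_t|w. Hence

Φ(wμ′) ≤ ½Φ(wμ) + C∫D^{−ε}dμ + O(n^{−7}).  (C6)

**Step 7: summing the windows.** From time 2t_a, use consecutive windows of length s. Fix a large D₀. A run *enters its last phase* at the first window endpoint with D ≤ D₀.

Discard runs with D < mn/log³n at time 2t_a. Also discard runs with an entry above 2 at a late endpoint, and runs that have not entered their last phase by time ½log²n. Together these have probability o(1). The restrictions depend only on the defects, so they do not increase Φ.

Initially, Φ(wμ) ≤ Cmn(mn/log³n)^{−1−ε} = o(1). Endpoints that are not late contribute o(1) to the sum of the middle terms in (C6).

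At the remaining endpoints, D = Q = V. Since Q never increases, (C3) shows that the expected number of these endpoints with D in any range (x,2x] is bounded. Therefore

E ΣD^{−ε} ≤ CD₀^{−ε} + o(1),  (C7)

where the sum runs over endpoints before the last phase.

Let μ_r be the measure of runs entering the last phase at endpoint r. Summing (C6) gives

Σ_r Φ(wμ_r) ≤ CD₀^{−ε} + o(1),  (C8)

with C independent of D₀.

A run might already be binary when it enters its last phase. Since 𝓛w ≤ Cw and w is a positive constant on binary matrices, (C7) bounds the probability of this by CD₀^{−ε} + o(1).

**Step 8: the output.** In the last phase, keep the record until the algorithm stops. By (C3), there are constants L and h, depending on D₀, such that the algorithm stops within time L with |R| ≤ h, except with probability at most D₀^{−ε} + o(1).

Split the distribution of the output according to the entry time, the defects at entry, the record including the final ring, and the entries on R. The final ring contains all remaining defects, of which there are at most two. So it occurs at rate at most 1, from matrices at which w is bounded below. It commutes with every swap that avoids the final set R.

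By (C5) and (C8), the total of Φ^R over these pieces is at most

C Σ_r ∫₀^L Ψ_r(t)dt ≤ CD₀^{−ε} + o(1),

where Ψ_r belongs to μ_r. Apply Lemma 5(b) and Cauchy–Schwarz. The output is within CD₀^{−ε/2} + o(1), in total variation, of a mixture of the distributions π(· | X_R = z) with |R| ≤ h. The mixture has mass at least 1 − CD₀^{−ε} − o(1).

Any given cell belongs to this set R with probability o(1). For the defects present on entering the last phase, this is Step 5(ii). While |R| ≤ h, any other cell joins at rate at most Ch/n. Two independent samples (R,z) and (R′,z′) from the mixture therefore have intersecting sets with probability o(1).

Let f be the density of the mixture with respect to π. Then E_π f² is the integral, over two such samples, of

π(X_R = z, X_{R′} = z′) / [π(X_R = z) π(X_{R′} = z′)].

By Lemma 2(b), this ratio is 1 + o(1) for disjoint sets, and is always at most (2/δ)^h. Thus E_π f² ≤ 1 + o(1), and E_π(f − 1)² ≤ CD₀^{−ε} + o(1).

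The total variation distance between the output and π is therefore at most CD₀^{−ε/2} + o(1). Let n → ∞, and then D₀ → ∞. ∎
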